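# Finding a Maximum Density Subgraph and a Maximum Flow in $O(n^2)$ Expected Time

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A set $S$ of vertices of an undirected graph has density $w(S)/|S|$, where $w(S)$ is the number, or the total weight, of the edges with both ends in $S$. Goldberg [12] showed that a set of maximum density in an $n$-vertex graph can be found by $O(\log n)$ minimum cut computations. Merely reading a dense graph takes order $n^2$ steps. In this paper we show that order $n^2$ steps suffice, both for the density problem and for the flow problem beneath it.

More precisely, assume that edge weights and capacities are nonnegative integers bounded by a fixed power of $n$, and that the machine is a RAM with $\Theta(\log n)$-bit words. We give randomized algorithms that are always correct and that find, in $O(n^2)$ expected time,

* a maximum flow and a minimum cut in a directed network (Theorem 8), and hence a maximum matching in a bipartite graph;
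* a maximum density subgraph, also when the nodes carry polynomially bounded integer weights (Theorem 9).

The bound is optimal for inputs given as matrices, since $\Omega(n^2)$ entries must be read to tell an empty graph from one with a single edge. It is no improvement for sparse graphs, and its constant factor is very large.

For graphs with $m$ edges, Gallo, Grigoriadis and Tarjan [11] solved the density problem in time $O(nm\log(n^2/m))$. Maximum flow algorithms have since gone from $O(n^3/\log n)$ [7] to $(m+n^{3/2})\log^{O(1)}n$ [5], $m^{1+o(1)}$ [6] and, very recently, $m\log^{O(1)}n$ [21]. There is also a combinatorial algorithm with running time $n^2\log^{O(1)}n$ [2]. On dense graphs all these bounds exceed the input size by an unbounded factor, and we know of no earlier $O(n^2)$ bound even for bipartite matching. Grigorescu and Taziki [15] pursue linear time for approximating the density.

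The algorithm works as follows. We set aside a small fraction of the arcs and give them to the algorithm of [5]. The other arcs are reached only through questions of the form "does $u$ have an arc into this set?". Polylogarithmically many sweeps of such questions can be answered in $O(n^2)$ time altogether (Section 3). Using them, we find flows that roughly follow an order of the vertices (Section 4), and such flows let us construct a good order (Section 5). This solves the problem when the flow value is not much larger than $n$ (Section 6). Sampling removes that restriction (Section 7).

Several ideas are borrowed.

* Section 3 builds on the matrix-vector algorithm of Larsen and Williams [17] and the polynomial method of [1]. Here we need constant time per cell and a matrix that changes.
* The push-relabel method is from [14]. Its use with lengths given by an order, and the hierarchy of stars, are from [3] and [2].
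* Our treatment of large capacities is related to [13] and [10].
* The game in Section 5 is from [16] and [18].
* Fixing variables by the dual prices of a sample, as in Section 7, is familiar from [9].

## 2. Networks

A network $(c,b)$ on an $n$-element set $V$ has a capacity $c(u,v)\ge0$ for each ordered pair, and a number $b(v)$ for each vertex. Its positive part $b^+(v)$ is a supply and its negative part $b^-(v)$ is a demand. A flow carries part of the supply to the demands. By the max-flow min-cut theorem, the maximum flow value $F(c,b)$ is the minimum over $S\subseteq V$ of
$$\mathrm{val}(S)=c(S,V-S)+b^+(V-S)+b^-(S).$$
Define the *excess* by
$$\mathrm{ex}(c,b)=\max_S\,\big(b(S)-c(S,V-S)\big)=b^+(V)-F(c,b).\tag{1}$$

*Pushing* $x$ units from $u$ to $v$ decreases $c(u,v)$ and $b(u)$ by $x$, and increases $c(v,u)$ and $b(v)$ by $x$. It changes none of the numbers $b(S)-c(S,V-S)$. Our aim is to push until $F(c,b)=0$. The vertices reachable from the remaining supplies then form a minimum cut.

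We use the following facts.

**(A)** With polynomially bounded integer data, an integral minimum cost maximum flow on $n_0$ nodes and $m_0$ arcs can be found in expected time $(m_0+n_0^{3/2})\log^{O(1)}n$ [5]. Within the same time we get integer optimal potentials, which certify it [4], and the endpoints and values of the paths in a path decomposition [19].

**(B)** The product of a $B\times B^{0.1}$ matrix and a $B^{0.1}\times B$ matrix over $GF(2)$ is computed by a Boolean circuit with $B^2\log^{O(1)}B$ gates, constructible in time polynomial in $B$ ([8]; see also [20]).

**(C)** A sum of independent random variables in $[0,\beta]$ with mean $\mu$ differs from $\mu$ by more than $\alpha\mu+3\beta t/\alpha$ with probability at most $2e^{-t}$, for $0<\alpha\le1$. This follows from Bernstein's inequality.

**(D)** An acyclic flow of value $F$ carries at least $x$ units on at most $n\sqrt{2F/x}$ arcs. Indeed, in a topological order each gap is crossed by at most $F/x$ such arcs, while $m'$ distinct arcs have total span at least $m'^2/(2n)$.

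We assume that $n$ is large and that a random word can be drawn in one step. The notation $\tilde O$ hides polylogarithmic factors. Let $\bar n$ and $\rho$ be the least powers of two with $\bar n\ge n$ and $\rho\ge n^{1/100}$.

An event is *likely* if its failure probability is $n^{-C}$, where $C$ can be made as large as we wish. Until Theorem 8 we assume that all likely events occur, and time bounds are expectations. Scratch arrays of size $n^2$ are initialized once and cleaned after each use.

## 3. Searching a Matrix

In this section $M$ is an $s\times s$ matrix of zeros and ones, with $n^{1/100}\le s\le n$, and $K$ is polylogarithmic in $n$.

**THEOREM 1** Let $U_1\times W_1,\dots,U_z\times W_z$ be polylogarithmically many rectangles. Call a cell *seen* if it lies in one of them, and assume that a table tells in constant time whether a cell is seen. Then the $x$ unseen cells of a rectangle $U\times W$ can be listed in time $O(x+|U|s/K+sn^{o(1)})$.

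**PROOF** Choose $r=\lceil\log K\rceil$ uniformly random subsets $T_j$ of $\{1,\dots,z\}$, and define over $GF(2)$
$$P(u,v)=\prod_{j=1}^r\Big(1+\sum_{i\in T_j}[u\in U_i][v\in W_i]\Big).$$
This is 1 on every unseen cell, and is 1 on a seen cell with probability at most $1/K$. So it suffices to list the ones of $P$ in $U\times W$ and discard those that are seen. Expanding the product gives $P(u,v)=\langle\alpha_u,\beta_v\rangle$ for vectors of length $R=2^{O((\log\log n)^2)}$.

Put $B=R^{10}$. Take $t=(\log\log n)^{O(1)}$ so large that $t\ge\log K$ and the circuit of (B) has at most $tB^2$ gates. Let $X_u$ be $s/K$ plus the number of ones of $P$ in $\{u\}\times W$. Polylogarithmically many samples give a power of two $q$ between $ts/(16X_u)$ and $ts/X_u$. We treat the rows with the same $q$ together.

Pad $W$ with zero columns to size $s$, permute it at random, and cut it into bins of $q\le tK$ columns. Choose random strings $\zeta_1,\dots,\zeta_q$ of $O(\log n)$ bits. The *signature* of a subset of a bin is the exclusive or of the strings at its positions.

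The signature of the ones of row $u$ in a bin is the inner product of $\alpha_u$ with a vector of $R$ strings that depends only on the bin. All these signatures therefore form a matrix product. We compute it in $B\times B$ blocks, running the circuit on all bit positions at once by bitwise operations. This takes $O(t)$ time per signature, plus $sn^{o(1)}$ for preparing and padding the matrices.

There are $n^{o(1)}$ subsets of $\{1,\dots,q\}$ with at most $6t$ elements. Store them in a hash table keyed by signature. We look up each computed signature, and scan the bin directly if it is absent. It is likely that no lookup returns a wrong set. A bin contains more than $6t$ ones of row $u$ with probability at most $(e/6)^{6t}\le1/K$. Hence row $u$ costs $O(ts/q+X_u)=O(X_u)$. The expected sum of the $X_u$ is at most $x+2|U|s/K$. ∎

A *listing structure* supports flips of single entries of $M$, and queries that list the ones in a rectangle $U\times W$. In a query, each row of $U$ must have $O(s/K^2)$ ones in $W$.

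**THEOREM 2** There is a listing structure with a one-time cost of $O(s^2)$, an amortized cost of $O(K^3)$ per flip, and an amortized cost of $O(|U|s/K+s^2/K^3)$ per query.

**PROOF** We keep some rectangles, the table of seen cells, and for each row a list that includes all its seen ones. An entry that is flipped to 1 is appended to its row's list. After every $s^2/K^3$ flips we start afresh.

To answer a query, we read the lists of the rows in $U$, and read the unseen cells of $U\times W$ with the help of Theorem 1. Let $U'$ consist of the rows with at least $s/K$ unseen cells in $W$. If $|U'|\ge s/K^3$, we store $U'\times W$ and update the table and the lists.

A row belongs to at most $K$ stored rectangles, so there are at most $K^4$ of them. For the same reason a row's list has $O(s/K)$ entries besides those due to flips, and there are at most $s^2/K^3$ of the latter in all. All but $|U|s/K+s^2/K^3$ of the unseen cells of a query become seen. That happens to a cell at most once between fresh starts. ∎

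Now fix a set of rows and a set of columns. Give each row and column a *level*, initially 0 and never more than $T\ge1$. A one in position $(u,v)$ is *low* if the level of $v$ is less than that of $u$. A *search structure* supports four operations:

* flip an entry;
* raise a column's level by one;
* raise by one the level of a row that has no low one;
* find a low one in a given row, or report that there is none.

**THEOREM 3** Given a listing structure for $M$ with parameter $K^2$, a search structure can be maintained in time $O(Ts^2/K)$ plus $O(K^6)$ per operation.

**PROOF** Columns that arrive at a level are put in that level's buffer. Whenever the buffer holds $s/K$ columns, they are moved into a new *chunk*. Each level gets at most $K$ chunks. A column departs from its chunk when it is raised.

When row $u$ rises to level $\lambda+1$, we scan the buffer of level $\lambda$ and put the ones we find on a private list for $u$. Any later flip that creates a low one in row $u$ also adds to this list. Every other low one of $u$ lies in a chunk of level $\lambda$, because $u$ had no low one just before it rose. The scans cost $O(s^2/K)$ per level.

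For each chunk, a row is either *listed* or *unlisted*. A listed row has a list that includes all its ones in the remaining columns of the chunk, and flips add to this list.

When the chunk is formed, and after every $s/K^4$ departures, we test each unlisted row by polylogarithmically many random probes. The test selects all rows with at most $3s/K^4$ ones in the chunk, and none with more than $6s/K^4$. One query lists all the selected rows. A row that undergoes $s/K^4$ flips in the chunk is instead listed by direct reading, at a cost of $O(K^3)$ per flip.

Each row is listed once per chunk, at a cost of $O(s/K^2)$. There are $O(K^4)$ tests per level, each with an additional cost of $O(s^2/K^6)$. The total is $O(s^2/K)$ per level.

An unlisted row has at least $s/K^4$ ones in the chunk, so $O(K^3)$ random probes find one. To find a low one of $u$, we consult its private list and the chunks of level $\lambda$, discarding obsolete list entries as we meet them. ∎

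## 4. Flows Along an Order

Let the vertices be linearly ordered. An arc is a *back arc* if its head precedes its tail.

A *layer* consists of a partition of the vertices into intervals, called *clusters*, and a weight $d(u)\ge0$ on each vertex. Its *stars* have a new center $z_C$ for each cluster $C$, joined to each $u\in C$ in both directions by arcs of capacity $d(u)$. With the best placement of the centers, the stars contribute
$$\mathrm{st}(S)=\sum_C\min\{d(C\cap S),\,d(C-S)\}$$
to the cut defined by $S$. Refining the clusters cannot increase this quantity.

The layer *covers* a set of arcs *with factor* $\Lambda$ if each of the arcs lies within a cluster, and those with tail $u$ have total capacity at most $\Lambda d(u)$. Put $J=400\lceil\log n\rceil$.

**THEOREM 4** Let $\Lambda,L,Z\ge1$ be polylogarithmic. Suppose that we are given

* an integer network $(c,b)$ on an ordered set $X\subseteq V$;
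* at most $L$ layers with integer weights $d_i$;
* an integer *target* $N$ with $n\le N\le n\rho^7$;
* a listing structure, with a large enough polylogarithmic parameter, for an $n\times n$ matrix that marks the arcs of positive capacity in $X$.

Assume that the back arcs can be divided into classes $B_0,B_1,\dots$, which need not be known, so that $c(B_0)\le\Lambda N$ and layer $i$ covers $B_i$ with factor $\Lambda$. Then in time $O(n^2/Z)$, excluding the one-time cost of the listing structure, we can find one of the following:

(a) an integral flow of value at least $N/J$ in the network enlarged by the stars, using $\tilde O(n^2/\rho)$ arcs;

(b) a set $S\subseteq X$ with $\mathrm{val}(S)\le N$ in $(c,b)$, together with the arcs that leave it.

**PROOF** Cut $X$ into *groups* of $k=\rho^8$ consecutive vertices. Let $p(v)$ be the index of the group of $v$, so that $0\le p(v)<n'=\lceil n/k\rceil$. A center takes the index of the first vertex of its cluster. A pair of vertices of $X$ in the same group is *short*.

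The *scale* of a pair $(u,v)$ is the least $j\ge0$ for which $\lfloor p(u)/2^j\rfloor$ and $\lfloor p(v)/2^j\rfloor$ differ by at most one. There are $\sigma\le\log n$ scales. Writing $\Delta=|p(u)-p(v)|$, we have
$$\Delta<2^{j+1},\qquad 2^j\le\max(1,2\Delta).$$

Put $h=10^4\Lambda Ln'$ and $\beta=\lfloor N/k^2\rfloor$. Let $r$ denote residual capacity. Some short pairs are *active*; initially these are the ones with $r\ge\beta$. Write $u\leadsto v$ if a path of active pairs, possibly empty, leads from $u$ to $v$.

Each node has a label $\ell$, initially 0. A pair $(u,v)$ of scale $j$ is *admissible* if
$$\big(r(u,v)>0\ \text{ or }\ u\leadsto v\big)\quad\text{and}\quad\lfloor\ell(u)/2^j\rfloor>\lfloor\ell(v)/2^j\rfloor .$$
The main loop is as follows.

```
while flow value < N/J and some vertex with supply has label < h do
  begin
    start a path at such a vertex;
    while the path is nonempty and its last node u has no demand do
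      if some pair (u,v) is admissible then append v
      else begin increase the label of u by 1; remove u from the path end;
    if the path is nonempty then push one unit along it
  end
```

*Short pairs.* A push on a short pair may make its residual capacity negative. We then say that the pair is *overdrawn*. Each group repairs its overdrafts in *epochs*. An epoch ends, between augmentations, as soon as the group has had more than $\beta-k$ pushes in it. Thus it contains at most $\beta$ pushes.

To *check* a pair is to make it active if its residual capacity is at least $\beta$. After a push on a short pair $(u,v)$ we check $(v,u)$. If the push overdraws $(u,v)$ for the first time in this epoch, we also record a simple active path $P_{uv}$ from $u$ to $v$, and check the reverses of its pairs.

At the end of the epoch we reroute each remaining overdraft along its recorded path. We then deactivate the pairs with $r<\beta$. When the main loop stops, we end all epochs.

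An active pair had $r\ge\beta$ at some time in the epoch. Each push accounts for at most one unit of loss on it, either directly or through rerouting. So an active pair is never overdrawn, and every epoch ends with a feasible flow.

Likewise, the positive part of $r$ on an inactive pair can grow only in an epoch in which the pair is checked, and then by at most $\beta$. Hence at the end of every epoch
$$r\le2\beta\quad\text{on every inactive short pair.}\tag{2}$$

*Labels.* We claim that the following hold at all times:

1. if $u\leadsto v$, then $\ell(u)\le\ell(v)+1$;
2. if $(u,v)$ is short and $r(u,v)>0$, then $\ell(u)\le\ell(v)+3$;
3. if $(u,v)$ is not short, has scale $j$, and has $r(u,v)>0$, then $\ell(u)\le\ell(v)+2^j$.

Relabeling preserves these, and a push creates residual capacity only toward a larger label.

Consider the activations that follow a push on $(u,v)$. Before they are made, the tail of each newly active pair reaches $v$, and its head is reached from $u$. If they create a relation $a\leadsto a'$, then already $a\leadsto v$ and $u\leadsto a'$. Therefore $\ell(a)\le\ell(v)+1\le\ell(u)\le\ell(a')+1$, and the first claim survives.

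Next consider rerouting an overdraft on $(u,v)$. The pair $(v,u)$ has had positive residual capacity ever since the last push on $(u,v)$, so $\ell(v)\le\ell(u)+1$. For a pair $(a,a')$ on $P_{uv}$ we get $\ell(a')\le\ell(v)+1\le\ell(u)+2\le\ell(a)+3$. This preserves the second claim.

*The cut.* Suppose that the loop ends with a flow $f$ of value $|f|<N/J$, in which opposite flows have been cancelled. Define
$$y(u)=3p(u)+\min\{\ell(v):u\leadsto v\}.$$
The minimum is $\ell(u)$ or $\ell(u)-1$. Let the *drop* of a pair $(u,v)$ be $\max(0,y(u)-y(v))$. The three claims give the following bounds for pairs with $r>0$.

* A short pair has drop at most 4, and drop 0 if it is active.
* Any other pair has drop at most $8\cdot2^j$, and also at most $6\max(1,\Delta)$.
* A pair with $p(u)<p(v)$ has drop 0.

By (2), the sum of $r\cdot\mathrm{drop}$ over the short pairs is at most $8\beta nk\le8Nn'$.

Labels decrease along an augmenting path, and each of its pairs of scale $j$ passes a multiple of $2^j$. So $\sum f(e)2^{j(e)}\le\sigma h|f|$, where the sum is over the pairs that are not short.

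Let $Y=\sum_ef(e)\,\mathrm{drop}(e)$. We have $\sum f(u,v)(y(u)-y(v))\le2h|f|$, and the reverse of a pair carrying $f(e)$ has residual capacity at least $f(e)$. It follows that
$$Y\le2h|f|+8\sigma h|f|+8Nn'\le10\sigma h|f|+8Nn'.$$

Choose a random integer $t$ in $[3n',h-1)$, a range with at least $h/2$ values, and let $S=\{v\in X:y(v)>t\}$. Vertices with remaining supply have label $h$,and vertices with remaining demand have label 0. Hence $b^+(X-S)+b^-(S)\le2|f|$. An arc leaves $S$ for at most as many values of $t$ as its drop, so we bound the sum of $c\cdot\mathrm{drop}$.

Saturated arcs and short arcs together contribute at most $Y+8Nn'$. All other arcs with positive drop are back arcs. Those in $B_0$ contribute at most $6\Lambda Nn'$.

Each remaining arc lies in a cluster $C$ of some layer $i$, whose group indices span a width $w\ge1$. Its drop is at most $6w$. Call $u\in C$ *far* if $|y(u)-y(z_C)|>6\Lambda w$. In that case the downhill arc between $u$ and $z_C$ is saturated, and it contributes at least $6\Lambda w\,d_i(u)$ to $Y$. This pays for all the remaining arcs of $B_i$ with tail $u$. So arcs with far tails contribute at most $Y$.

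An arc whose tail is not far leaves $S$ only if $|t-y(z_C)|\le(6\Lambda+6)w$. The widths in a layer sum to at most $n'$, so this concerns at most $25\Lambda Ln'=h/400$ values of $t$.

Apart from these last arcs, the expected capacity of the cut is therefore at most
$$\frac{20\sigma h|f|+30\Lambda Nn'}{h/2}<0.11N .$$
Thus $\mathrm{val}(S)\le N$ with probability at least $1/2$. We test this by listing at most $N+1$ arcs that leave $S$, and repeat with a new $t$ if necessary.

*Time.* There are $\tilde O((n+N)h)=\tilde O(n^2/\rho)$ advances, relabelings and pushes. There are $O(k^2h)$ epochs. Each spends $O(k^5)$ time maintaining $\leadsto$, for a total of $\tilde O(nk^6)=\tilde O(n^{1.48})$. Star arcs are scanned with the usual current-arc pointers in time $\tilde O(nh)$.

For the pairs within $X$, let $M$ mark those with $r>0$ or $u\leadsto v$. This matrix undergoes $\tilde O(n^2/\rho)$ flips. For each $j$, cut $X$ into blocks of $s=2^jk$ vertices. For every two equal or adjacent blocks keep a search structure with levels $\lfloor\ell/2^j\rfloor\le T=O(\Lambda Ln/s)$. The low ones of these structures are exactly the admissible pairs.

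If $s\le n/Z$, each search structure gets a listing structure of its own. The cost of that scale is then $O(ns+\Lambda Ln^2/K)$. There are $O(Z)$ pairs of larger blocks. They use the given $n\times n$ listing structure, at a cost of $O(\Lambda LZn^2/K)$ each. A cut is listed by one more search structure, with $T=1$, on the original matrix.

For a large enough polylogarithmic $K$ the total is $O(n^2/Z)$. At the end we undo all flips. ∎

## 5. Order Construction

We now construct an order and layers to which Theorem 4 applies. The stars are not part of the network, so we must also show that a small set of real arcs can stand in for them.

Let $c$ be integral and polynomially bounded. For each $\eta=1,\rho,\rho^2,\dots$ we keep a listing structure for the matrix of arcs with $c\ge\eta$. Only $O(1)$ of these matrices are nonzero.

Let $\gamma$ be a polylogarithmic power of two. Let $A_0$ contain each arc independently with probability $1/\gamma$. We will collect a further set $A$ of arcs, and we write
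$$c^*(e)=\gamma\,c(e)\,[e\in A_0]+c(e)\,[e\in A].$$

**THEOREM 5** Given a power of two $F\ge1$, we can find an order, at most $L=O(\log n)$ layers, and a set $A$ of $O(n^2\log n/\gamma)$ arcs, such that:

(a) the back arcs can be divided into classes, where $c(B_0)\le F$ and layer $i$ covers $B_i$ with factor 1;

(b) $\mathrm{st}_i(S)\le\Gamma\,c^*(S,V-S)$ for all $i$ and $S$, where $\Gamma$ is polylogarithmic;

(c) all layer weights are multiples of $F/\bar n$.

The time is $(n^2/\gamma)\log^{O(1)}n$, with an exponent that does not depend on $\gamma$.

**PROOF** We maintain a power of two $D$, and numbers $e(u)$ with sum at most $D$. The number $e(u)$ bounds the capacity of the arcs of $B_0$ with tail $u$. We start with any order, no layers, a large enough polynomial $D$, and $e(u)=D/\bar n$. Each stage adds a layer and halves $D$. We stop when $D\le F$.

Let $T=O(\log^2n)$ be the number of rounds in the game below. Take powers of two, as close as possible to their bounds, with
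$$\varepsilon\le\frac1{400T},\quad a\ge\frac{4J}\varepsilon,\quad\kappa\ge1600\log(8n),\quad\kappa'\le\frac1{6TaL},\quad\Gamma\ge18Ta\kappa .$$
None of them depends on $\gamma$.

*Tokens and rounding.* Put $\omega=D/\bar n$, and place $2\lfloor e(u)/\omega\rfloor+2$ tokens of weight $\omega$ on $u$. Their weight exceeds $2e(u)$. In all there are at most $8n$ tokens, of total weight at most $4D$.

Let $\eta$ be the power of $\rho$, possibly less than 1, with $\rho^3\le\omega/\eta<\rho^4$. Call an arc *light* if $c<\eta$. Define $\hat c$ by rounding the other capacities down to multiples of $\eta$, and by giving a light arc capacity $\eta\rho$ with probability $c/(\eta\rho)$, and 0 otherwise. The pattern of $\hat c$ differs from one of our stored matrices in $O(n^2/\rho)$ entries.

There are at most $(2n)^x$ pairs of disjoint sets $S,S'$ with $|S\cup S'|=x$. By (C) it is likely that all of them satisfy the following, up to an additive error $O(\eta\rho x\log n)$:
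$$c(S,S')\le2\hat c(S,S'),\qquad \hat c_{\rm light}(S,S')\le3c^*_{\rm light}(S,S').\tag{3}$$
It is also likely that, for every vertex and class, the $\hat c$-capacity of the arcs with that tail and class is at most $\omega$ plus twice their $c$-capacity.

The stage splits $V$ recursively into intervals called *parts*. Consider a part $X$ with $\nu$ tokens.

*Routing.* Suppose that the tokens are divided into equal halves. Each token of the first half supplies $\omega$ and each token of the second demands $\omega$. Cancel supply against demand at each vertex.

While more than $\varepsilon\omega\nu/2$ of supply remains, apply Theorem 4 on $X$ with fresh capacities $\kappa\hat c$, with the existing layers multiplied by $\kappa'$, and with target $\varepsilon\omega\nu/4$. We measure everything in units of $\eta$. The hypotheses hold with a polylogarithmic $\Lambda$ when $|X|\ge n/\gamma$. For a smaller part we get the promised flow or cut directly from (A). The arcs of $X$ used by the flows are added to $A$.

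If a cut $S$ is returned, then both $S$ and $X-S$ contain at least $\varepsilon\nu/4$ tokens. By (3),
$$c(S,X-S)\le\varepsilon\omega\nu/\kappa.\tag{4}$$
We then abandon $X$ and make $X-S$ and $S$ new parts. We place $X-S$ before $S$, keep the order within each, and split the clusters accordingly.

Otherwise, at most $a$ applications route all but $\varepsilon\omega\nu/2$ of the supply. Consider the network on $X$ with capacities $3a\kappa c^*$ and with the existing stars multiplied by $a\kappa'$. Let $\mathrm{cap}(S)$ denote its cut function, with the centers best placed.

By (3) and the max-flow min-cut theorem, this network routes all but $\varepsilon\omega\nu$. The additive error is negligible because $\eta\le\omega/\rho^3$ and $\nu\ge|X|$. We compute such a flow by (A), and record how much it sends from each token to each other token.

*The game.* Begin with the $\nu\times\nu$ identity matrix $\Pi$, whose rows we call $\pi_i$. In each round choose a random sign vector $\xi$, compute $x=\Pi\xi$, and divide the tokens into halves at the median $\mu$ of $x$. Route in both directions between the halves.

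Let $M'$ be the matrix of routed amounts, divided by $\omega$. Complete it to a sparse doubly stochastic matrix $M$ supported on pairs from opposite halves. The added entries sum to at most $2\varepsilon\nu$. Replace $\Pi$ by $\frac12(I+M)\Pi$. The matrix $\Pi$ is kept as a product of sparse factors, and exact arithmetic needs only polylogarithmically many bits.

Let $\Phi=\sum_i\|\pi_i-\mathbf 1/\nu\|^2$. By convexity, a round decreases $\Phi$ by at least $\frac14\sum M_{ij}\|\pi_i-\pi_j\|^2$. It is likely that $(x_i-x_j)^2=O(\log n)\|\pi_i-\pi_j\|^2$ for all $i,j$. Moreover,
$$\sum M_{ij}(x_i-x_j)^2\ge2\sum_i(x_i-\mu)^2\ge2\sum_i(x_i-\bar x)^2,$$
where $\bar x$ is the mean of $x$, and the last expression has expectation $2\Phi$. So $\Phi$ shrinks in expectation by a factor $1-\Omega(1/\log n)$. If no cut interrupts the game, it is likely that after $T$ rounds all entries of $\Pi$ are at most $1.1/\nu$. The part $X$ is then final.

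Let $\Pi'\le\Pi$ be the same product with each $M$ replaced by $M'$. The entries of $\Pi-\Pi'$ sum to at most $T\varepsilon\nu$. Call a token *good* if its row and its column in $\Pi'$ both have sum at least $0.9$. At most $\nu/20$ tokens are bad. Let $d(u)$ be the weight of the good tokens on $u$.

Fix $S\subseteq X$, and let $\Pi'(S)$ be the sum of the entries of $\Pi'$ leading from tokens in $S$ to tokens outside it. If $S$ has at most half the tokens, each good row in $S$ contributes at least $0.9-0.55$ to this sum. Otherwise each good column outside $S$ does.

On the other hand, a walk that leaves $S$ does so in some round, and all factors of $\Pi'$ are doubly substochastic. So $\Pi'(S)\le\frac12\sum M'(S)$, summed over the rounds. Each $\omega M'(S)$ is at most $2\,\mathrm{cap}(S)$. Therefore
$$\min\{d(S),d(X-S)\}\le3T\,\mathrm{cap}(S).\tag{5}$$

*The new layer.* Its clusters are the final parts, and its weights are $d$. Summing (5) over the parts, and using (b) for the older layers, we get
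$$\mathrm{st}(S)\le(9Ta\kappa+3Ta\kappa'L\Gamma)\,c^*(S,V-S)\le\Gamma c^*(S,V-S).$$
This proves (b). Statement (c) holds because $\omega$ is a multiple of $F/\bar n$.

Back arcs within a final part keep their class, except that those of $B_0$ move to the new class if their tail has $d(u)\ge e(u)$. At any other tail, $e(u)$ is less than the weight of the bad tokens. So the sum of $e(u)$ over those tails is at most $D/5$.

All back arcs between final parts go into $B_0$. They are the arcs counted in (4). Charge each split to its lighter side, at $4/\kappa$ per unit of token weight. A token is charged at most $\log(8n)$ times, so these arcs have total capacity at most $D/100$.

Those among them that are not light were listed when the cuts were found. For the light ones we take a new sample of the same kind as $\hat c$, and use twice the sampled capacity at $u$ plus $\eta\rho\log^2n$ as an upper bound. By (C), it is likely that the resulting numbers $e(u)$ are valid and sum to at most $D/2$.

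*Time.* The recursion has depth $O(\varepsilon^{-1}\log n)$. In a stage, the parts with fewer than $n/\gamma$ vertices contain at most $n^2/\gamma$ arcs in all. Larger parts cause polylogarithmically many applications of Theorem 4, and add $\tilde O(n^2/\rho)$ arcs to $A$. We choose $Z$ after $\gamma$, so that these applications take $O(n^2/\gamma)$ time together.

The remaining work consists of sampling and of applications of (A) on disjoint parts. At each depth their number per part is polylogarithmic and independent of $\gamma$. ∎

## 6. The Algorithm for Small Flows

**THEOREM 6** Fix polynomially bounded integer capacities $c$. Let $O(\log n)$ polynomially bounded integer vectors $b$ be presented one after another, each with $F(c,b)\le n\rho^6$. We can find maximum flows for all of them, each using $\tilde O(n^2/\rho)$ arcs, in total time $O(n^2)$.

**PROOF** Set up the $O(1)$ listing structures of Section 5 once. This takes $O(n^2)$ time. For each $b$ run the following algorithm on the residual network, and then undo its changes.

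```
F ← least power of two that is at least nρ^6;
while F ≥ 1 do
  begin
    sample A0, and construct the order, the layers and A by Theorem 5;
    apply Theorem 4 to V with target F/2;
    if a cut is returned then F ← F/2
    else begin
           add the arcs of V used by the returned flow to A;
           push an acyclic integral maximum flow on the arcs of A ∪ A0
         end
  end
```

In applying Theorem 4 we divide the layer weights by the least power of two that is at least $\gamma\Gamma L$. We measure in units of $\min\{1,F/(\bar n\rho)\}$. Then all the data are integers, and the target lies between $n$ and $n\rho^7$.

The number $F$ always bounds the remaining flow value. Suppose that a flow is returned. By Theorem 5(b), the scaled stars contribute at most $c^*(S,V-S)/\gamma$ to any cut. This is at most twice the true capacity of the arcs of $A\cup A_0$ in that cut. So these arcs alone carry a flow of value at least $F/(6J)$.

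It follows that there are $O(J)$ iterations for each value of $F$, and $O(\log^2n)$ in all. By (D), each changes $O(n^{3/2}\rho^3)$ capacities, so the listing structures are updated in negligible time.

An iteration costs $(n^2/\gamma)\log^qn$ for some absolute constant $q$. We take $\gamma\ge\log^{q+3}n$. ∎

## 7. Generalization to Large Flows

Suppose that $F(c,b)\le F$, where $F>n\rho^6$. Put $\eta=\lceil F/(n\rho^5)\rceil$. In this section an arc is *light* if $c<\eta\rho$, and *heavy* otherwise.

The *rounded network* has all its numbers rounded to multiples of $\eta$. Heavy capacities are rounded down, light ones at random without bias, and $b$ toward zero. By (C) with $\alpha=1/\rho$, it is likely that every $\mathrm{val}(S)$ changes by at most $2\,\mathrm{val}(S)/\rho+F/\rho$. This holds simultaneously for all vectors $b$, and also after the deletion of any set of heavy arcs.

So rounding changes a maximum flow value of at most $F$ by $O(F/\rho)$. In units of $\eta$, Theorem 6 applies to the rounded network.

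A flow in the rounded network need not fit the true capacities. We use it only to choose heavy arcs, and decide the light ones by prices.

**THEOREM 7** If $F(c,b)\le F$ and $F>n\rho^6$, then in time $O(n^2)$ we can push so that the maximum flow value becomes $O(F/\rho)$.

**PROOF** Solve the rounded network, and let $A$ be the set of the $\tilde O(n^2/\rho)$ heavy arcs that its flow uses. By the remarks above, deleting the other heavy arcs from the true network loses only $O(F/\rho)$.

Form the *sample network* from $A$ and the light arcs, keeping each light arc with probability $1/\rho$ and multiplying its capacity by $\rho$. By (C) again, its maximum flow value is $F(c,b)\pm O(F/\rho)$.

Give every light arc, sampled or not, an independent random cost in $\{1,\dots,n^4\}$. Give the arcs of $A$ cost 1. Use (A) to find a minimum cost maximum flow $f$ of the sample network, with integer potentials $y$ satisfying $|y(v)|\le n^6$. The flow $f$ is acyclic.

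Let $R$ consist of all light arcs $(u,v)$ whose cost is less than $y(v)-y(u)$. The sampled arcs of $R$ are saturated. Any other light arc that carries flow has cost exactly $y(v)-y(u)$.

There are $n^{O(n)}$ possible vectors $y$. For each, a given arc has this exact cost with probability at most $n^{-4}$. So it is likely that only $O(n)$ arcs do, and they carry $O(n\eta\rho^2)=O(F/\rho)$ in total. In the same way, every use of (C) below is made for all $y$ and $S$ at once, with $t=O(n\log n)$.

Let $R_0$ consist of the arcs of $R$ with $c<F/n^{7/4}$, and let $R_1=R-R_0$. By (D) the sample contains $O(n^{15/8})$ arcs of $R_1$. Hence $|R_1|=O(\rho n^{15/8})$ by (C).

Put $\lambda=1-1/\rho$. In the true network, saturate each arc of $R_0$ independently with probability $\lambda$, and let $b'$ be the resulting vector. Then use (A) to push a maximum flow for $b'$ on the arcs of $A\cup R_1$ alone. All this takes $O(n^2)$ time.

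To analyze the result, fix $S$. The flow $\lambda f$ leaves a total supply of at most $\mathrm{ex}(c,b)+O(F/\rho)$, by (1). So
$$b(S)-(\text{net amount that }\lambda f\text{ sends out of }S)\le\mathrm{ex}(c,b)+O(F/\rho).$$
We compare the parts of this net amount with the true network.

* On $A\cup R_1$ it is at most $c_{A\cup R_1}(S,V-S)+O(F/\rho)$, by (C) with $\alpha=1/\rho$.
* On $R_0$ it is $b(S)-b'(S)\pm O(F/\rho)$. To see this, apply (C) with $\alpha=n^{-1/2}$ to each direction, both for the sample and for our saturations. The means are at most $Fn^{1/4}$, and the terms are at most $\rho F/n^{7/4}$.
* On all other arcs it is $O(F/\rho)$.

Thus $b'(S)-c_{A\cup R_1}(S,V-S)\le\mathrm{ex}(c,b)+O(F/\rho)$ for every $S$. By (1), the supply left after our last flow obeys the same bound. Pushing does not change the excess, so by (1) once more the remaining flow value is $O(F/\rho)$. ∎

**THEOREM 8** In a directed network with $n$ vertices and nonnegative integer capacities bounded by $n^{O(1)}$, a maximum flow and a minimum cut can be found, without error, in expected time $O(n^2)$.

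**PROOF** Start with $F=b^+(V)$. After $O(1)$ applications of Theorem 7 we have $F\le n\rho^6$, and Theorem 6 finishes. All numbers stay polynomially bounded.

In $O(n^2)$ time we can verify that the pushes respect the capacities and that no residual path leads from a supply to a demand. We restart if this check fails or if the run exceeds a suitable multiple of $n^2$ steps. The expected number of runs is $O(1)$, so we no longer need to assume the likely events.

For a source $s$ and a sink $t$, take $b(s)=-b(t)$ larger than every cut. This gives a minimum cut and its capacity $F^*$. Run the algorithm again on the original capacities with $b(s)=-b(t)=F^*$. Now the excess is zero, so no supply or demand remains at the end. The net pushes therefore form an $s$-$t$ flow of value $F^*$. ∎

## 8. Finding a Maximum Density Subgraph

We allow nonnegative integer edge weights $w$, integer node weights $a$, and positive integer node sizes $q$, all of absolute value $n^{O(1)}$. The density of a nonempty set $S$ is
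$$\frac{w(S)+a(S)}{q(S)}.$$
The ordinary problem has $a=0$ and $q=1$.

Following [12], give each edge its weight as capacity in both directions. For a guess $g$, put $b_g(v)=d_v+2a(v)-2gq(v)$, where $d_v$ is the weighted degree. Then
$$\tfrac12\,\mathrm{ex}(c,b_g)=\max_S\,\big(w(S)+a(S)-g\,q(S)\big).$$
Call this function $\varphi(g)$. It is nonnegative and nonincreasing, its slope is at most $Q=q(V)$ in absolute value, and it is positive exactly when $g$ is less than the maximum density $g^*$.

A binary search using Theorem 8 would lose a logarithmic factor. We avoid this by letting the guesses share their listing structures.

**THEOREM 9** With weights as above, a set of maximum density can be found, without error, in expected time $O(n^2)$.

**PROOF** Guesses are multiples of $1/(\rho Q^2)$, and we multiply the networks by $\rho Q^2$ to make them integral. Start with $g=-1-\max|a(v)|$, so that $\varphi(g)>0$. At each stage we compute $E=\varphi(g)$ and a maximizing set $S$ by Theorem 8.

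If $E<1/Q$, then $S$ is optimal. Indeed, its density exceeds $g$, and an optimal set $S^*$ gives $g^*-g\le E/q(S^*)<1/(Q\,q(S^*))$. Any density below $g^*$ differs from $g^*$ by at least $1/(Q\,q(S^*))$.

Otherwise, keep the residual network. In unscaled terms its total supply is $2E$. Raising the guess only lowers $b$, so $2E$ bounds the remaining flow value for every guess above $g$.

Round this network once, as in Section 7, unless its flow bound is already small enough for Theorem 6. By that theorem and (1), we can estimate $\varphi$ at $O(\log n)$ guesses in total time $O(n^2)$, each with error at most some $\delta=O(E/\rho)$.

The estimate exceeds $\delta$ at $g$, and is at most $\delta$ at $w(V)+\sum|a(v)|$. Binary search therefore finds consecutive guesses $g'<g''$ whose estimates are respectively greater than $\delta$ and at most $\delta$. Then
$$0<\varphi(g')\le2\delta+\frac1{\rho Q}=O(E/\rho).$$
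We continue with $g'$, and finish after $O(1)$ stages.

Finally, one more application of Theorem 8 verifies that $\varphi$ vanishes at the density of $S$. We restart on failure or excessive running time, as before. ∎

## 9. Conclusion

We have shown that, for polynomially bounded integer weights, a maximum density subgraph and a maximum flow can be found in expected time proportional to the size of the adjacency matrix. The method depends on randomization and on word operations. We do not know whether the same bound holds deterministically, for real weights, or for minimum cost flows. Nor do we know whether $O(m)$ time is possible for graphs with far fewer than $n^2$ edges.
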